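# Overfitting Inference without Benign Overfitting: Root-n IV Estimation with Interpolated Controls

Claude

*Autonomous unpublished manuscript*

## Abstract

Overfitting can help inference even when it ruins prediction. We study instrumental variables (IV) estimation with a relevant binary instrument and a fixed number $r$ of continuous controls, whose densities are bounded above and below. The controls lie on the torus, or on the cube if the target is smoothly trimmed. The first stage and reduced form are fitted by ridgeless regression with a periodic Matérn kernel of Sobolev order strictly between $r/2$ and $r$, which includes the Laplace kernel for $r\ge2$. These fits are inconsistent, and we find the exact limit of their risk. Nevertheless, the plug-in IV estimator is root-$n$ asymptotically normal whenever $s+t>r/2$, where $s>0$ is the smoothness of the regressions and $t\ge0$ is that of the control densities in the two instrument arms. This is the known minimax threshold, and it is reached with no penalty, sample splitting, propensity score or bias correction. A deterministic ridge penalty polynomially above the interpolation scale loses this property. The asymptotic variance is consistently estimable and exceeds the efficiency bound through two universal constants. Averaging the estimator over subsamples attains the bound.

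## 1 Introduction

The usual defense of an interpolating regression is that overfitting can be benign: the fit passes through every observation and still predicts well (Bartlett et al. (2020)). Spiess et al. (2023) bring this idea to program evaluation, and Lee (2026) brings it to inference. Lee shows that a ridgeless first stage, combined with sample splitting, gives an asymptotically normal estimator in a factor IV model. Its variance reaches the oracle level when the overfitting noise vanishes.

Two questions remain. First, can the *controls* be overparametrized? Lee requires fewer controls than observations in each subsample, because an interpolating fit leaves no residuals. Second, does overfitting offer anything when it is not benign? This is the relevant case with a fixed number of continuous controls, where interpolation with the Laplace kernel and its relatives is inconsistent (Rakhlin and Zhai (2019); Buchholz (2022)).

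We answer both questions for the local average treatment effect. In each instrument arm, we interpolate the outcome and the treatment using infinitely many features of the controls. We then form the Wald ratio of the fitted values. We assume a periodic Matérn kernel of order $\nu\in(r/2,r)$, control densities bounded above and below, and periodic or smoothly trimmed regression functions. There are four results.

1. The prediction risk converges to a positive universal constant times the noise variance (Theorem 1).
2. The IV estimator is root-$n$ normal whenever $s+t>r/2$, where $s$ and $t$ are the Hölder orders of the regressions and of the two arm densities. Its variance can be estimated consistently (Theorems 2 and 3).
3. Overfitting is responsible for this. With a ridge penalty of at least $n^{-2\nu/r+\epsilon}$, the bias of the reduced form exceeds $n^{-1/2}$ in order for some distribution with $s+t>r/2$ (Theorem 4).
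4. Under the same smoothness condition, averaging over subsamples attains the semiparametric efficiency bound (Theorem 5).

The main difficulty is the bias. The interpolation error of an $s$-smooth function has size about $n^{-s/r}$, which suggests that $s>r/2$ is needed. We show that the *expected* interpolation operator depends analytically on the design density, up to a negligible error. Translation invariance then turns smoothness of the densities into a second factor $n^{-t/r}$. The estimator therefore has a product-form bias, although it estimates no second nuisance function.

The threshold $s+t=r/2$ is due to Robins et al. (2008, 2009). Higher-order influence function estimators reach it by explicit bias corrections, and Liu et al. (2017) do so under weaker conditions on the covariate density than ours. Newey and Robins (2018) and McGrath and Mukherjee (2022) obtain fast remainders by combining undersmoothing with sample splitting. To our knowledge, ours is the first plug-in estimator without a smoothing parameter shown to reach the threshold for this functional in every dimension.

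Our estimator is closely related to matching, which also uses an inconsistent interpolator but generally has bias of order $n^{-1/r}$ (Abadie and Imbens (2006)). Holzmann and Meister (2024) restore the root-$n$ rate by local polynomial fits when the regression alone is smooth enough. The kernel balancing analyses of Hirshberg et al. (2019) and Kallus (2020) obtain root-$n$ rates for regressions in the kernel's Hilbert space, which here means smoothness above $r/2$. Inference with nonregular or inconsistent first steps is also studied by Jiang et al. (2022), Fava (2026) and *Inconsistency of Deep Random Forests* (2026), all for cross-fitted estimators. In learning theory, Mallinar et al. (2022) predicted that Laplace interpolation has a finite positive limiting risk, and Barzilai and Shamir (2024) proved bounds in this direction. Theorem 1 establishes the limit in our setting.

The proofs borrow several tools. Localization by subspace decomposition comes from Kornhuber and Yserentant (2016), and the weighted resolvent argument from Combes and Thomas (1973). Hangelbroek et al. (2010) proved decay of cardinal functions on quasi-uniform designs. Our law of large numbers follows the local Poisson method of Penrose and Yukich (2003). The idea that convolution adds two smoothness orders appears in Giné and Nickl (2008).

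Section 2 describes the model and estimator. Section 3 gives the asymptotic theory. Section 4 treats nonperiodic controls and efficiency, and Section 5 concludes. The Appendix contains the proofs.

We write $\mathbb T^r=\mathbb R^r/\mathbb Z^r$, $\|\cdot\|_q$ for the $L^q$ norm, and $C^s$ for the Hölder class of order $s$. By convention, $C^0$ means bounded and measurable. The positive constants $c$ and $C$ may change from line to line.

## 2 The Model and Estimation

### 2.1 The Model

We observe i.i.d. $(y_i,d_i,z_i,x_i)$, $i\le n$, with outcome $y_i$, treatment $d_i$, instrument $z_i\in\{0,1\}$ and controls $x_i\in\mathbb T^r$. Let $p_z(x)$ be the joint density of $(x_i,z_i)$. Then $f=p_0+p_1$ is the density of $x_i$, and $\pi_z=p_z/f$ is the instrument propensity score.

For any linear combination $v$ of $y$ and $d$, define

$$\mu_{v,z}(x)=E(v_i\mid x_i=x,z_i=z),\qquad \sigma^2_{v,z}(x)=\operatorname{Var}(v_i\mid x_i=x,z_i=z).$$

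Put $\Delta_v=\mu_{v,1}-\mu_{v,0}$ and $\tau_v=E\Delta_v(x_i)$. The parameter of interest is

$$\alpha=\tau_y/\tau_d .$$

With a binary treatment, and under conditional independence, exclusion and monotonicity, $\alpha$ is the local average treatment effect (Frölich (2007)). When $d=z$, it is the average treatment effect under unconfoundedness.

### 2.2 The Estimation

Fix $\omega>0$ and $\nu>r/2$. Let $A=(\omega^2-\nabla^2)^\nu$, with eigenvalues $A_k=(\omega^2+|2\pi k|^2)^\nu$, $k\in\mathbb Z^r$. Let $H$ be the Sobolev space with norm and reproducing kernel

$$\|g\|^2=\sum_k A_k|\hat g_k|^2,\qquad K(x,x')=\sum_k A_k^{-1}e^{2\pi \mathrm i k'(x-x')} .$$

This is the periodized Matérn kernel. For $\nu=(r+1)/2$ it is proportional to the periodized Laplace kernel $e^{-\omega|x-x'|}$.

**Algorithm (IV with interpolated controls).**

*Step 1: Interpolation.* For $v\in\{y,d\}$ and $z\in\{0,1\}$, compute

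$$\hat\mu_{v,z}=\arg\min\{\|g\|:\ g(x_i)=v_i\text{ for all }i\text{ with }z_i=z\}.$$

This is ridgeless regression on all the Fourier features, scaled by $A_k^{-1/2}$.

*Step 2: Estimation of $\alpha$.* On the same sample, compute

$$\hat\tau_v=\frac1n\sum_{i=1}^n\{\hat\mu_{v,1}(x_i)-\hat\mu_{v,0}(x_i)\},\qquad \hat\alpha=\hat\tau_y/\hat\tau_d .$$

The constants $\omega$ and $\nu$ do not depend on $n$ or on the smoothness of any unknown function.

### 2.3 Comparison with Matching

Let $\ell_i$ be the *cardinal function* of observation $i$. It is the minimum-norm function equal to one at $x_i$ and zero at the other points of the same arm. Then

$$\hat\tau_v=\frac1n\sum_i(2z_i-1)(1+w_i)v_i,\qquad w_i=\sum_{j:\,z_j\ne z_i}\ell_i(x_j).$$

Thus $\hat\alpha$ is an IV estimator with instrument $(2z_i-1)(1+w_i)$. Matching has the same form, with $\ell_i$ the indicator of a Voronoi cell.

Let $e_i=v_i-\mu_{v,z_i}(x_i)$, and let $I_z$ denote minimum-norm interpolation on arm $z$. Then

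$$\hat\tau_v-\tau_v=\frac1n\sum_i\{\Delta_v(x_i)-\tau_v\}+\frac1n\sum_i(2z_i-1)(1+w_i)e_i+\frac{B_{n,1}-B_{n,0}}n, \tag{1}$$

where

$$B_{n,z}=\sum_{j\le n:\,z_j\ne z}(I_z\mu_{v,z}-\mu_{v,z})(x_j).$$

For matching, the last term of (1) generally dominates when there are several controls. We show that it is negligible for ridgeless regression when $s+t>r/2$.

## 3 Theoretical results

**Assumption 1.** *(Design and errors).* (i) $c\le p_z\le C$ for $z=0,1$. (ii) $E(y_i^4+d_i^4\mid x_i,z_i)\le C$. (iii) $\tau_d\neq0$.

The errors may be heteroskedastic, and the treatment effects may be heterogeneous.

**Assumption 2.** *(Smoothness).* For some $s>0$, $t\ge0$ and $\epsilon_0>0$:

(i) The four functions $\mu_{y,z},\mu_{d,z}$ belong to $C^s(\mathbb T^r)$.

(ii) Within distance $\epsilon_0$ of the supports of these functions, each $p_z$ agrees with a function $\tilde p_z\in C^t(\mathbb T^r)$ satisfying $c\le\tilde p_z\le C$.

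Part (ii) holds if $p_0,p_1\in C^t(\mathbb T^r)$, and it is vacuous when $t=0$. The local form is used in Section 4.1.

**Assumption 3.** *(Kernel).* $r/2<\nu<r$.

The upper bound limits the effect of nearly coincident observations. The Laplace kernel satisfies Assumption 3 for every $r\ge2$.

The limits involve two constants. Let $\Pi$ be a unit-intensity Poisson process on $\mathbb R^r$. Let $L^R$ minimize $\int|\xi|^{2\nu}|\hat g(\xi)|^2d\xi$ among continuous $g$ that equal one at the origin, vanish on $\Pi$, and vanish outside the ball of radius $R$.

**Theorem 1.** *Suppose Assumptions 1 to 3 hold. There is a random function $L$ such that $E(\|L^R-L\|_1^2+\|L^R-L\|_2^2)\to0$ as $R\to\infty$, and $E\int L=1$. The constants*

$$\kappa_1=\operatorname{Var}\Big(\int L\Big),\qquad\kappa_2=E\int L^2$$

*are finite and depend only on $(r,\nu)$, and $\kappa_2>0$. Moreover,*

$$E\int(\hat\mu_{v,z}-\mu_{v,z})^2f\ \longrightarrow\ \kappa_2\,E\,\sigma^2_{v,z}(x_i).$$

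Overfitting is therefore not benign here whenever there is noise. To state the main result, define

$$\Omega_v^*=\operatorname{Var}\Delta_v(x_i)+\sum_{z=0}^1E\frac{\sigma_{v,z}^2}{\pi_z},\qquad 
\Gamma_v=\sum_{z=0}^1E\Big[\sigma^2_{v,z}\Big\{\kappa_1\frac{(1-\pi_z)^2}{\pi_z}+\kappa_2(1-\pi_z)\Big\}\Big],$$

where all functions are evaluated at $x_i$.

**Theorem 2.** *Suppose Assumptions 1 to 3 hold.*

*(i) For $v\in\{y,d\}$ and every $\epsilon>0$,*

$$E(\hat\tau_v-\tau_v)^2\le C\big(n^{-1}+n^{-2(s+t)/r+\epsilon}\big),$$

*where $C$ depends only on $\epsilon$, the kernel, and the constants and Hölder norms in the assumptions.*

*(ii) If $s+t>r/2$, then, with $u=y-\alpha d$,*

$$\sqrt n(\hat\alpha-\alpha)\xrightarrow{d}N(0,\Sigma),\qquad\Sigma=(\Omega_u^*+\Gamma_u)/\tau_d^2 .$$

The term $\Omega_u^*/\tau_d^2$ is the efficiency bound (Frölich (2007)). The entire first-order cost of inconsistency is $\Gamma_u$.

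Apart from the boundary case, the smoothness condition cannot be weakened. Take $d=z$, with $y=0$ when $z=0$, so that $\alpha$ is the mean of an outcome missing at random. For $s+t<r/2$, Robins et al. (2009) show that no estimator converges faster than $n^{-2(s+t)/(2s+2t+r)}$ uniformly over the corresponding Hölder balls. This rate is slower than $n^{-1/2}$.

By comparison, the product-rate condition of Chernozhukov et al. (2018), with rate-optimal nuisance estimators, requires $st>r^2/4$. When $s=t$, that is twice the smoothness needed in Theorem 2.

Residual-based standard errors are unavailable, since every residual is zero. Instead, take $N=\lfloor\sqrt n\rfloor$ disjoint folds of size $N$, and run the algorithm on each. Put

$$\xi_k=\hat\tau_y^{(k)}-\hat\alpha\hat\tau_d^{(k)},\qquad\hat\Sigma=\frac{1}{\hat\tau_d^2}\sum_{k=1}^N(\xi_k-\bar\xi)^2 .$$

**Theorem 3.** *Suppose Assumptions 1 to 3 hold and $s+t>r/2$. Then $\hat\Sigma\xrightarrow{p}\Sigma$. If $\Sigma>0$, then $\sqrt n(\hat\alpha-\alpha)/\hat\Sigma^{1/2}\xrightarrow{d}N(0,1)$.*

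We next ask whether regularization would do as well. Let $\hat\tau_y^\lambda$ be the same plug-in estimator, with Step 1 replaced by minimization of

$$\frac1n\sum_{i:\,z_i=z}\{y_i-g(x_i)\}^2+\lambda\|g\|^2.$$

**Theorem 4.** *Suppose Assumption 3 holds, and let $s,t>0$ be nonintegers. There is a distribution satisfying Assumptions 1 and 2, with $d=z$, such that for all $n$ and all deterministic $\lambda\in(0,1]$,*

$$|E\hat\tau_y^\lambda-\tau_y|\ge c\,\lambda^{(s+t)/(2\nu)} .$$

*In particular, if $n^{-2\nu/r+\epsilon}\le\lambda_n\le1$ for some $\epsilon>0$, then $\sqrt n\,|E\hat\tau_y^{\lambda_n}-\tau_y|\to\infty$ for some distribution with $s+t>r/2$.*

At $\lambda=n^{-2\nu/r}$, the penalty already leaves order $n$ frequencies essentially unshrunk. So the plug-in estimator covers the whole range $s+t>r/2$ only if it overfits to nearly this degree. At the usual prediction choice $\lambda\asymp n^{-2\nu/(2s+r)}$, the bias in Theorem 4 dominates $n^{-1/2}$ whenever $t<r/2$.

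## 4 Practical recommendations

### 4.1 Nonperiodic controls

Suppose $x_i\in[0,1]^r$, with $C^s$ regressions and $C^t$ arm densities that are bounded above and below but not periodic. Choose a smooth weight $\psi\ge0$ with compact support in the open cube, and apply the algorithm to $\psi(x_i)y_i$ and $\psi(x_i)d_i$.

The new regression functions are periodic. Assumption 2(ii) holds with $\tilde p_z=\chi p_z+1-\chi$, where $\chi$ is a smooth interior cutoff equal to one near the support of $\psi$. The results therefore apply to the trimmed effect $E(\psi\Delta_y)/E(\psi\Delta_d)$, provided its denominator is nonzero.

### 4.2 Sample size reduction

Lee (2026) recommends fitting the first stage on deliberately small folds. A related device removes $\Gamma_u$ here. Independently draw $M\ge\log^2n$ uniformly random subsets of size $\lfloor n/\log n\rfloor$. Run the algorithm within each subset, and let $\bar\tau_y$ and $\bar\tau_d$ be the averages of the resulting estimates.

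**Theorem 5.** *Suppose Assumptions 1 to 3 hold and $s+t>r/2$. Then*

$$\sqrt n(\bar\tau_y/\bar\tau_d-\alpha)\xrightarrow{d}N(0,\Omega_u^*/\tau_d^2).$$

## 5 Conclusion

An interpolating regression need not predict well to support inference. In our setting its noise adds a finite amount to the variance, while its bias is small enough to reach the minimax smoothness threshold.

The results are asymptotic, with $r$ fixed and a strong first stage. They do not cover untrimmed targets on domains with boundary or kernels with $\nu\ge r$. They also do not show that smoothness of the propensity score alone can replace smoothness of the two arm densities.

## References

Abadie, A., & Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. *Econometrica*, 74.

Bartlett, P. L., Long, P. M., Lugosi, G., & Tsigler, A. (2020). Benign overfitting in linear regression. *PNAS*, 117.

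Barzilai, D., & Shamir, O. (2024). Generalization in kernel regression under realistic assumptions. *ICML*.

Buchholz, S. (2022). Kernel interpolation in Sobolev spaces is not consistent in low dimensions. *COLT*.

Chernozhukov, V., et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 21.

Combes, J. M., & Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Communications in Mathematical Physics*, 34.

Fava, B. (2026). Cross-fitting under nonregularity: Normality and inference via locality. arXiv:2610.02944.

Frölich, M. (2007). Nonparametric IV estimation of local average treatment effects with covariates. *Journal of Econometrics*, 139.

Giné, E., & Nickl, R. (2008). A simple adaptive estimator of the integrated square of a density. *Bernoulli*, 14.

Hangelbroek, T., Narcowich, F. J., & Ward, J. D. (2010). Kernel approximation on manifolds I: Bounding the Lebesgue constant. *SIAM Journal on Mathematical Analysis*, 42.

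Hirshberg, D. A., Maleki, A., & Zubizarreta, J. R. (2019). Minimax linear estimation of the retargeted mean. arXiv:1901.10296.

Holzmann, H., & Meister, A. (2024). Multivariate root-n-consistent smoothing parameter free matching estimators and estimators of inverse density weighted expectations. arXiv:2407.08494.

*Inconsistency of Deep Random Forests* (2026). arXiv:2612.06569.

Jiang, K., Mukherjee, R., Sen, S., & Sur, P. (2022). A new central limit theorem for the augmented IPW estimator. arXiv:2205.10198.

Kallus, N. (2020). Generalized optimal matching methods for causal inference. *JMLR*, 21.

Kornhuber, R., & Yserentant, H. (2016). Numerical homogenization of elliptic multiscale problems by subspace decomposition. *Multiscale Modeling & Simulation*, 14.

Lee, R.-C. (2026). Overfitting inference with instrumental variables. Working paper, Rutgers University.

Liu, L., Mukherjee, R., Newey, W. K., & Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

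Mallinar, N., et al. (2022). Benign, tempered, or catastrophic: A taxonomy of overfitting. *NeurIPS*.

McGrath, S., & Mukherjee, R. (2022). Nuisance function tuning and sample splitting for optimal doubly robust estimation. arXiv:2212.14857.

Narcowich, F. J., Ward, J. D., & Wendland, H. (2005). Sobolev bounds on functions with scattered zeros. *Mathematics of Computation*, 74.

Newey, W. K., & Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Penrose, M. D., & Yukich, J. E. (2003). Weak laws of large numbers in geometric probability. *Annals of Applied Probability*, 13.

Rakhlin, A., & Zhai, X. (2019). Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*.

Robins, J., Li, L., Tchetgen Tchetgen, E., & van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2.

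Robins, J., Tchetgen Tchetgen, E., Li, L., & van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, 3.

Spiess, J., Imbens, G., & Venugopal, A. (2023). Double and single descent in causal inference with an application to high-dimensional synthetic control. *NeurIPS*.

Stein, E. M. (1993). *Harmonic Analysis*. Princeton University Press.

## A Proofs for Sections 3 and 4

For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $H$, so that $\langle g,g'\rangle=\int(Ag)g'$. Put $a=\nu-r/2$, so that $0<2a<r$. Fix $\gamma\in(r,2\nu)$.

When $1/h$ is an integer, divide the torus into cubic *cells* $C_j$ of side $h$, and let $|j-k|$ be the periodic distance between indices. The *patch* $U_j$ is the union of $C_j$ and its neighbors. Let $\{\chi_j\}$ be a smooth partition of unity, obtained by translating and scaling a fixed function, with $\chi_j$ supported in $U_j$. A set is *$h$-dense* if it meets every cell.

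Let $\bar P_j$ be the orthogonal projection of $H$ onto $\bar V_j=\{g:g=0\text{ off }U_j\}$. For a set $X$, let $Q$ project onto $H_X=\{g:g=0\text{ on }X\}$, and let $P_j$ project onto $V_j=\bar V_j\cap H_X$. Put $T=\sum_jP_j$. Two facts are used repeatedly:

- $P_j$ depends only on $X\cap U_j$.
- The minimum-norm function agreeing with $b\in H$ on $X$ is $b-Qb$.

A *bump of radius $\rho\le1$ at $x$* is $b=\beta((\cdot-x)/\rho)$, where $\beta$ is a fixed smooth function supported in the ball of radius $1/4$, with $\beta(0)=1$. Scaling gives $\|b\|\le C\rho^{-a}$.

### A.1 Technical lemmas

**Lemma A.1.** *Uniformly in $h$:*

*(i) If $g$ vanishes off a set of diameter $D$, then $\|g\|_\infty\le CD^a\|g\|$ and $\|g\|_1\le CD^{r+a}\|g\|$.*

*(ii) $\sum_j\|\chi_jg\|^2\le C(\|g\|^2+h^{-2\nu}\|g\|_2^2)$.*

*(iii) If $g$ vanishes on an $h$-dense set, then $\|g\|_2\le Ch^\nu\|g\|$.*

*(iv) $\|\bar P_jg\|\le Ch^{r+a}\|Ag\|_\infty$ and $\|\bar P_j\bar P_k\|\le C(1+|j-k|)^{-r-2\nu}$.*

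*(v) There is $C_0$ such that $\|\sum_jg_j\|^2\le C_0\sum_j\|g_j\|^2$ for $g_j\in\bar V_j$, and $\sum_j\|\bar P_jg\|^2\le C_0\|g\|^2$ for $g\in H$.*

*Proof.* (i) For $M\ge1$, split the Fourier series at $|k|=M$. Using $|\hat g_k|\le CD^r\|g\|_\infty$ below $M$ and Cauchy–Schwarz above it,

$$\|g\|_\infty\le C(MD)^r\|g\|_\infty+CM^{-a}\|g\|.$$

Take $M=c/D$ with $c$ small. If this is below one, use $\|g\|_\infty\le C\|g\|$ instead. The $L^1$ bound follows.

(ii) Consider the norms $\|(h^{-2}-\nabla^2)^{m/2}g\|_2$. For integer $m$, Leibniz's rule and bounded overlap show that $g\mapsto(\chi_jg)_j$ is bounded into the $\ell^2$ sum, uniformly in $h$. Interpolation gives the case $m=\nu$.

(iii) This is a sampling inequality of the type in Narcowich et al. (2005). By (i) and (ii), every $u\in H$ satisfies

$$h^r\sum_j\sup_{C_j}|u|^2\le C(\|u\|_2^2+h^{2\nu}\|u\|^2).$$

Write $g=g_1+g_2$, where $g_1$ contains the frequencies $|k|\le\epsilon/h$. Since $g$ has a zero in $C_j$,

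$$\sup_{C_j}|g|\le Ch\sup_{C_j}|\nabla g_1|+2\sup_{C_j}|g_2|.$$

Apply the first display to the components of $h\nabla g_1$ and to $g_2$. This gives $\|g\|_2^2\le C\epsilon^2\|g\|_2^2+C_\epsilon h^{2\nu}\|g\|^2$. Choose $\epsilon$ small.

(iv) For $g'\in\bar V_j$ we have $|\langle g,g'\rangle|\le\|Ag\|_\infty\|g'\|_1$, so the first bound follows from (i). Away from the origin, the convolution kernel of $A$ on $\mathbb R^r$ is bounded by $C|x|^{-r-2\nu}$ (Stein (1993), Section VI.4). The same holds after periodization. For separated patches, with $g\in\bar V_j$ and $g'\in\bar V_k$,

$$|\langle g,g'\rangle|\le C(h|j-k|)^{-r-2\nu}\|g\|_1\|g'\|_1 .$$

Now use (i) and $2(r+a)=r+2\nu$. For nearby patches the bound is trivial.

(v) The first inequality follows from (iv) and Schur's test. The second is its adjoint. □

In particular, $0\le T\le C_0Q$ for every $X$.

**Lemma A.2.** *Let $X$ be $h$-dense.*

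*(i) $T\ge c_0Q$ for a constant $c_0>0$.*

*(ii) $\|Qg\|_\infty\le Ch^{2\nu}\|Ag\|_\infty$.*

*(iii) If $b\in\bar V_k$, then $Qb=\sum_jg_j$ with $g_j\in V_j$ and $\sum_j(1+|j-k|)^{2\gamma}\|g_j\|^2\le C\|b\|^2$.*

*(iv) If $x\in X$ and $\rho=\min\{h,\operatorname{dist}(x,X\setminus\{x\})\}>0$, the cardinal function at $x$ satisfies*

$$|\ell(x')|\le C(h/\rho)^a(1+|x'-x|/h)^{-\gamma}.$$

*Proof.* For $g\in H_X$ we have $\chi_jg\in V_j$. By Lemma A.1(ii) and (iii),

$$\|g\|^2=\sum_j\langle P_jg,\chi_jg\rangle\le C\langle Tg,g\rangle^{1/2}\|g\|,$$

which proves (i).

Define $J:\bigoplus_jV_j\to H$ by $J(g_j)=\sum_jg_j$. Then $T=JJ^*$. The operator $G=J^*J$ has blocks $P_jP_l$ and spectrum in $\{0\}\cup[c_0,C_0]$. Moreover,

$$Q=JG^+J^*,\qquad G^+=\frac1{2\pi \mathrm i}\oint\zeta^{-1}(\zeta-G)^{-1}d\zeta,$$

where the contour runs at distance $c_0/2$ from $[c_0,C_0]$.

Fix $k$, and let $D$ be diagonal with entries $D_j=(1+\epsilon|j-k|)^\gamma$, where $\epsilon\le1$. Then $|D_j/D_l-1|\le\epsilon(1+|j-l|)^\gamma$. Since $\gamma<2\nu$, Lemma A.1(iv) and Schur's test give $\|DGD^{-1}-G\|\le C\epsilon$. For a small fixed $\epsilon$, the resolvent of $DGD^{-1}$ is therefore bounded on the contour. Hence $DG^+D^{-1}$ and its adjoint $D^{-1}G^+D$ are bounded.

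With $(g_j)=G^+J^*g$, it follows for either sign that

$$\sum_j(1+|j-k|)^{\pm2\gamma}\|g_j\|^2\le C\sum_j(1+|j-k|)^{\pm2\gamma}\|\bar P_jg\|^2 .$$

The minus sign gives $\|g_k\|\le C\max_j\|\bar P_jg\|$, and Lemma A.1(i) and (iv) then give (ii). The plus sign and Lemma A.1(iv) give (iii). For (iv), write $\ell=b-Qb$ with $b$ a bump of radius $\rho$, and apply (iii) and Lemma A.1(i). □

A random design is $h$-dense only when $nh^r$ is of order at least $\log n$. The next lemma avoids the resulting logarithmic losses. Put

$$\delta=n^{-1/r},\qquad |g|_n=n\|g\|_1+\sqrt n\|g\|_2.$$

Let $X$ be either the arm-$z$ points among $n-1$ observations, or a Poisson process of intensity $np$ with $c\le p\le C$. Fix $x$. Let $\ell^R$ be the minimum-norm function that equals one at $x$ and vanishes on $X$ and outside the ball $B(x,R\delta)$. For $R$ large enough, it is the cardinal function $\ell=\ell^\infty$ of $x$ in $X\cup\{x\}$.

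**Lemma A.3.** *Uniformly in $n\ge2$, $x$ and $1\le R\le R'\le\infty$,*

$$E|\ell^{R'}-\ell^R|_n^2\le CR^{-r-c},\qquad E\|\ell^R\|_\infty^{2+c}\le CR^{C}.$$

*Proof.* Let $\rho=\min\{\delta,\operatorname{dist}(x,X)\}$, and let $b$ be a bump of radius $\rho$ at $x$. Since $P(\rho<u\delta)\le Cu^r$ and $2a<r$, the variable $(\delta/\rho)^a$ has a bounded moment of some order above two. Lemma A.1(i) gives $\|\ell^R\|_\infty\le CR^a(\delta/\rho)^a$, which proves the second claim.

For the first claim, suppose initially that $R'\le2R$. Let $X_R=X\cup\{x\}\cup B(x,R\delta)^c$, with projection $Q_R$. Let $h$ be the smallest dyadic number in $[\delta,1]$ for which $X_{2R}$ is $h$-dense. Only cells inside $B(x,2R\delta)$ can be empty. A union bound therefore gives $P(h>u\delta)\le CR^re^{-cu^r}$ for $u\ge2$. Thus each moment of $h/\delta$ is at most a constant times a power of $\log(2R)$.

We have $\ell^R-\ell^{R'}=(1-Q_R)Q_{R'}b$. Decompose $Q_{R'}b$ by Lemma A.2(iii). The operator $1-Q_R$ annihilates every term whose patch lies inside $B(x,R\delta)$. The remaining terms have $1+|j-k|\ge cR\delta/h$. Hence

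$$\|\ell^R-\ell^{R'}\|\le C\{h/(R\delta)\}^\gamma\rho^{-a}.$$

This difference vanishes on $X_{2R}$, so its support has volume at most $CR^r/n$. By Lemma A.1(iii) and Cauchy–Schwarz,

$$|\ell^R-\ell^{R'}|_n\le CR^{r/2-\gamma}(h/\delta)^{\nu+\gamma}(\delta/\rho)^a .$$

Hölder's inequality and $\gamma>r$ prove the claim for $R'\le2R$. Summing over dyadic radii proves it in general. □

### A.2 The approximation error

Fix an arm $z$, and write $p=p_z$, $q=p_{1-z}$, $\mu=\mu_{v,z}$, $I=I_z$ and $B_n=B_{n,z}$. By decreasing $s$ and $t$ if necessary, assume that $s+t<2\nu$ and that $t$ is zero or a noninteger. Since $2\nu>r$, this costs only an arbitrarily small $\epsilon$ in the final bound.

From now on $nh^r\asymp M\log n$, where $M$ is a sufficiently large constant. The design in arm $z$ is then $h$-dense, except with probability smaller than any prescribed power of $n$. Let $\rho_i$ be the smaller of $h$ and the distance from $x_i$ to its nearest neighbor in the same arm.

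We use the Littlewood–Paley decomposition $\mu=\sum_{k\ge0}\mu_k$. Here $\mu_k$ is a trigonometric polynomial, whose frequencies have length between $2^{k-1}$ and $2^{k+1}$ when $k\ge1$. It satisfies

$$\|\mu_k\|_\infty\le C2^{-ks},\qquad\|A\mu_k\|_\infty\le C2^{k(2\nu-s)}. \tag{2}$$

**Lemma A.4.** *For any $\mu\in C^s$, $\ E\|I\mu-\mu\|_2^2+E(B_{n+1}-B_n)^2\le Cn^{-c}$.*

*Proof.* Let $\mathcal G$ be the event that, among the first $n$ observations, each cell contains an arm-$z$ point and at most $C\log n$ points in total. On any design, $\|I\mu\|_\infty\le C\sum_i\rho_i^{-a}$. The right side has a moment of some order above two that grows polynomially in $n$. By Hölder's inequality and Chernoff's bound, $\mathcal G^c$ contributes $O(n^{-1})$ to both expectations.

Work on $\mathcal G$. Apply Lemma A.2(ii) to the sum of the $\mu_k$ with $2^kh\le1$. Apply Lemma A.2(iv) to the remainder, whose supremum is at most $Ch^s$. This gives

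$$|(I\mu-\mu)(x)|\le Ch^s\{1+\Lambda(x)\},\qquad\Lambda(x)=\sum_{i:\,z_i=z}(h/\rho_i)^a(1+|x-x_i|/h)^{-\gamma}.$$

Since $\gamma>r$, we have $\sum_i(1+|x-x_i|/h)^{-\gamma}\le C\log n$. Since $2a<r$, we have $E(h/\rho_i)^{2a}\le C\log n$. Cauchy–Schwarz yields $E1_{\mathcal G}\int\Lambda^2\le C\log^3n$, which bounds the first expectation.

Now add an observation at $x$. If it belongs to the other arm, $B_n$ changes by $(I\mu-\mu)(x)$. If it belongs to arm $z$ and has cardinal function $\ell_x$, then $B_n$ changes by

$$(\mu-I\mu)(x)\sum_{j:\,z_j\ne z}\ell_x(x_j).$$

By Lemma A.2(iv), the sum is at most $C(h/\rho(x))^a\log n$ in absolute value. Here $\rho(x)$ is the distance from $x$ to the arm-$z$ points, capped at $h$. On each cell, the average of $(h/\rho(x))^{2a}$ is at most $C\log n$, and $\Lambda$ varies by at most a constant factor. Integrating over $x$ and then over the sample bounds the contribution of $\mathcal G$ by $Ch^{2s}\log^Cn$. □

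For a Poisson design $X$ of intensity $np$, define

$$\Phi(p,q,\mu)=E_p\int(I\mu-\mu)\,q .$$

Call a real function $p$ *admissible* if it satisfies the fixed bounds $c\le p\le C$. The next lemma is the key step.

**Lemma A.5.** *Let $g$ be a trigonometric polynomial, and put $\|g\|_*=\min\{\|g\|_\infty,h^{2\nu}\|Ag\|_\infty\}$. There is a functional $\Psi(p,q)$, entire in complex $p\in L^\infty$ and linear in $q$, such that for every admissible $p$:*

*(i) $|\Phi(p,q,g)-\Psi(p,q)|\le Cn^{-2}\|g\|_\infty\|q\|_\infty$.*

*(ii) $|\Psi(p',q)|\le C(\log n)^C\|g\|_*\|q\|_\infty$ whenever $\|p'-p\|_\infty\le(\log n)^{-2}$.*

*Proof.* **Step 1: Polynomial approximation.** Let $m=\lceil M\log n\rceil$, and define

$$S=\{1-(1-T/C_0)^m\}^2=T\phi(T)T,\qquad\phi(T)=C_0^{-2}\Big\{\sum_{l<m}(1-T/C_0)^l\Big\}^2 .$$

On any design $\|S\|\le1$. On an $h$-dense design, Lemma A.2(i) gives $\|S-Q\|\le2(1-c_0/C_0)^m$.

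Choose $b\in H$ agreeing with $g$ on $X$ as follows.

- *Case 1:* If $h^{2\nu}\|Ag\|_\infty\le\|g\|_\infty$, take $b=g$.
- *Case 2:* Otherwise, take $b=\sum_ig(x_i)b_i$, where $b_i$ is a bump of radius $\rho_i$ at $x_i$.

In Case 2, write $b=\sum_kb_{(k)}$, grouping the points by cell. Then $b_{(k)}\in\bar V_k$, and $b_{(k)}$ depends only on $X\cap U_k$. Conditioning on the number $N_k$ of points in $U_k$ and using $2a<r$,

$$E\|b_{(k)}\|^2\le Ch^{-2a}\|g\|_\infty^2E(1+N_k)^3.$$

Therefore

$$\sum_kE\|b_{(k)}\|^2\le Ch^{-2\nu}(\log n)^3\|g\|_\infty^2. \tag{3}$$

Let $u=A^{-1}q$, so that $\int(Ig-g)q=\int(b-g)q-\langle Qb,u\rangle$. Define

$$\Psi(p',q)=E_{p'}\Big[\int(b-g)q-\langle Sb,u\rangle\Big],$$

where, for complex $p'$,

$$E_{p'}F=e^{-n\int p'}\sum_{l\ge0}\frac{n^l}{l!}\int F(\{x_1,\dots,x_l\})\prod_{i\le l}p'(x_i)\,dx_i.$$

Here $\int|F|$ grows polynomially in $l$, so the series is entire in $p'$. In both cases $E\|b\|^2\le Cn^C\|g\|_\infty^2$, and $\|u\|\le C\|q\|_\infty$. Taking $M$ large proves (i).

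**Step 2: A change of density is a similarity transformation.** Work in the complex Hilbert space $\mathcal H$ of square-integrable $H$-valued functions of $X$ under $E_p$. The configurations in different cells are independent. Let $E_j$ integrate out cell $j$, and put

$$Z_j=\exp\Big\{-n\int_{C_j}(p'-p)\Big\}\prod_{x\in X\cap C_j}\frac{p'(x)}{p(x)} .$$

Then $E_pZ_j=1$, and

$$E_p|Z_j-1|^2=\exp\Big\{n\int_{C_j}\frac{|p'-p|^2}p\Big\}-1\le\eta^2,\qquad\eta=C(\log n)^{-3/2}.$$

Define $\Theta_jF=F+E_j[(Z_j-1)F]$. The operator $\Theta_j-1$ has norm at most $\eta$ and square zero, so $\Theta_j^{-1}=2-\Theta_j$. The $\Theta_j$ commute with each other. Each fixes any function that does not depend on cell $j$, and commutes with multiplication by any operator that does not depend on cell $j$.

Put $\Theta=\prod_j\Theta_j$. Since $E_j\Theta_jF=E_j[Z_jF]$,

$$E_p\Theta F=E_p\Big[F\prod_jZ_j\Big]=E_{p'}F. \tag{4}$$

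**Step 3: The transformation barely changes $T$.** Let $\Theta_{(k)}$ be the product of the $\Theta_j$ over the at most $3^r$ cells of $U_k$. Because $P_k$ depends only on these cells,

$$\tilde P_k:=\Theta P_k\Theta^{-1}=\Theta_{(k)}P_k\Theta_{(k)}^{-1}.$$

Hence $\|\tilde P_k-P_k\|\le C\eta$. Also $\tilde P_k=\bar P_k\tilde P_k\bar P_k$, since $\bar P_k$ is deterministic.

Write $\tilde T=\Theta T\Theta^{-1}=\sum_k\tilde P_k$ and $[F]^2=\sum_k\|\bar P_kF\|_{\mathcal H}^2$. Lemma A.1(v) gives

$$\|\tilde T-T\|\le C\eta,\qquad\|\tilde TF\|_{\mathcal H}+\|\tilde T^*F\|_{\mathcal H}\le C[F].$$

Thus $\|1-\tilde T/C_0\|\le1+C\eta$. Since $m\eta$ is bounded, $\|\phi(\tilde T)\|\le C\log^2n$. By (4),

$$|E_{p'}\langle Sb,u\rangle|=|\langle\phi(\tilde T)\tilde T\Theta b,\tilde T^*u\rangle_{\mathcal H}|\le C(\log n)^2[\Theta b]\,[u].$$

Lemma A.1(iv) gives $[u]\le Ch^\nu\|q\|_\infty$.

In Case 1, $\Theta b=g$ and $[g]\le Ch^\nu\|Ag\|_\infty$, which proves (ii).

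In Case 2, $\Theta b=\sum_k\Theta_{(k)}b_{(k)}$, and the $k$th term takes values in $\bar V_k$. By (3) and Lemma A.1(v), $[\Theta b]\le Ch^{-\nu}(\log n)^{3/2}\|g\|_\infty$. Similarly,

$$\Big|E_{p'}\int bq\Big|=\Big|\sum_k\langle\Theta_{(k)}b_{(k)},\bar P_ku\rangle_{\mathcal H}\Big|\le C(\log n)^{3/2}\|g\|_\infty\|q\|_\infty .$$

Together with $|\int gq|\le\|g\|_\infty\|q\|_\infty$, this proves (ii). □

**Lemma A.6.** *For every $\epsilon>0$, $\ E(B_n/n)^2\le C(n^{-1-c}+n^{-2(s+t)/r+\epsilon})$.*

*Proof.* **Step 1: Reduction to a Poisson mean.** The Efron–Stein inequality and Lemma A.4 give

$$\operatorname{Var}B_n\le nE(B_n-B_{n-1})^2\le Cn^{1-c}.$$

Lemma A.4 also gives $|EB_{l+1}-EB_l|\le C(1+l)^{-c}$. For an independent Poisson sample size $\mathcal N$ with mean $n$, it follows that $|EB_{\mathcal N}-EB_n|\le Cn^{1/2-c}$. The two arms are then independent Poisson processes, so $EB_{\mathcal N}=n\Phi(p,q,\mu)$.

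**Step 2: Reduction to globally smooth densities.** By the Mecke formula,

$$\Phi(p,q,\mu)=\int\mu(x)p(x)\,E\Big[n\int\ell_xq\Big]dx-\int\mu q .$$

Replace $\ell_x$ by $\ell_x^R$ with $R\delta=\epsilon_0$. By Lemma A.3, the error is $O(n^{-1/2-c})$. The new expression depends on $p$ and $q$ only within distance $\epsilon_0$ of the support of $\mu$. At this cost, we may replace $(p,q)$ by $(\tilde p_z,\tilde p_{1-z})$. So assume $p,q\in C^t(\mathbb T^r)$.

**Step 3: Translation.** Since the kernel is translation invariant,

$$F_k(\xi):=\Phi\big(p,q,\mu_k(\cdot-\xi)\big)=\Phi\big(p(\cdot+\xi),q(\cdot+\xi),\mu_k\big).$$

The first expression is linear in $\mu_k(\cdot-\xi)$. For $k\ge1$, the frequencies of $F_k$ therefore lie in the same annulus as those of $\mu_k$. Hence $F_k=\varphi_k*F_k$ for a Littlewood–Paley kernel satisfying $\|\varphi_k\|_1\le C$ and $\|\varphi_k*G\|_\infty\le C2^{-kt}\|G\|_{C^t}$.

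For the second expression, apply Lemma A.5 with $g=\mu_k$, and put $G_k(\xi)=\Psi(p(\cdot+\xi),q(\cdot+\xi))$. Part (i) gives $\|F_k-G_k\|_\infty\le Cn^{-2}2^{-ks}$.

By part (ii) and Cauchy's estimates, each fixed-order derivative of $\Psi$ in $p$ is bounded by $C(\log n)^C\|\mu_k\|_*\|q\|_\infty$ on the convex set of admissible functions. The maps $\xi\mapsto p(\cdot+\xi)$ and $\xi\mapsto q(\cdot+\xi)$ are $C^t$ into $L^\infty$ when $t>0$. The chain rule gives

$$\|G_k\|_{C^t}\le C(\log n)^C\|\mu_k\|_* .$$

Combining these bounds with (2),

$$|F_k(0)|\le C(\log n)^C\,2^{-k(s+t)}\min\{1,(2^kh)^{2\nu}\}+Cn^{-2}2^{-ks}.$$

For $k=0$ or $t=0$, this follows directly from Lemma A.5.

For fixed $n$, $\Phi$ is continuous in $\mu$ under the supremum norm, so we may sum over $k$. Since $s+t<2\nu$, we obtain $|\Phi(p,q,\mu)|\le C(\log n)^Ch^{s+t}+Cn^{-2}$. □

### A.3 Proof of Theorem 1

**Step 1: The local problem.** Fix $R$, and let $g$ be supported in $B(x,R\delta)$. Viewing $g$ as a function on $\mathbb R^r$, we claim that

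$$\|g\|^2=(1+o(1))\,(2\pi)^{-r}\int|\xi|^{2\nu}|\hat g(\xi)|^2d\xi,$$

uniformly in $g$. Indeed, the periodic images of $g$ contribute $O(\|g\|_1^2)$, and

$$0\le(\omega^2+|\xi|^2)^\nu-|\xi|^{2\nu}\le\epsilon|\xi|^{2\nu}+C_\epsilon.$$

By Lemma A.1(i), both $\|g\|_1$ and $\|g\|_2$ are $o(\|g\|)$, which proves the claim.

Now fix the rescaled configuration $(X-x)/\delta$ in $B(0,R)$. The function $\ell^R(x+\delta\,\cdot)$ and the homogeneous minimizer minimize asymptotically proportional Hilbert norms over the same affine set. The former therefore converges to the latter in Sobolev norm, and hence uniformly.

**Step 2: The local design.** Let $x$ be a Lebesgue point of $p_0$ and $p_1$. The rescaled points of the two arms in $B(0,R)$ converge in total variation to independent Poisson processes with intensities $p_0(x)$ and $p_1(x)$. At two distinct Lebesgue points, the limits are independent.

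Consequently, $\ell^R(x+\delta\,\cdot)$ converges in law to $L^{\varsigma R}(\varsigma\,\cdot)$, where $\varsigma=p_z(x)^{1/r}$. Fatou's lemma and Lemma A.3 show that $L^R$ is Cauchy in mean square, in both $L^1$ and $L^2$. This proves that $L$ exists and that $\kappa_1$ and $\kappa_2$ are finite.

**Step 3: Moments.** Lemma A.3 gives uniform integrability for fixed $R$, and lets us send $R\to\infty$ uniformly in $n$. Hence, conditionally on $(x_1,z_1)=(x,z)$ and for almost every $x$,

$$nE\int\ell_1\to\frac{E\int L}{p_z(x)},\qquad nE\int\ell_1^2f\to\frac{\kappa_2f(x)}{p_z(x)} .$$

Both sequences are uniformly bounded.

Integrating the first limit against $p_z$ gives $E\int I_z1\to E\int L$. Lemma A.4 with $\mu=1$ then shows that $E\int L=1$. In particular, $\kappa_2>0$.

Finally,

$$E\int(\hat\mu_{v,z}-\mu_{v,z})^2f=E\int(I_z\mu_{v,z}-\mu_{v,z})^2f+E\sum_{i:\,z_i=z}\sigma_{v,z}^2(x_i)\int\ell_i^2f .$$

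The first term vanishes by Lemma A.4. The second converges to $\kappa_2\int\sigma^2_{v,z}f$ by dominated convergence. □

### A.4 Asymptotic normality

Let $\theta_z=p_{1-z}/p_z$, so that $1+\theta_z=1/\pi_z$.

**Lemma A.7.** *The variables $w_1^2$ are uniformly integrable, and $E(w_1\mid x_1,z_1)\to\theta_{z_1}(x_1)$ in $L^2$. Moreover, in $L^1$,*

$$\frac1n\sum_i(1+w_i)^2\sigma^2_{v,z_i}(x_i)\ \longrightarrow\ \sum_zE\frac{\sigma^2_{v,z}}{\pi_z}+\Gamma_v .$$

*Proof.* Define $w_i^R$ by replacing $\ell_i$ with $\ell_i^R$. Condition on all instrument values and on the points in the arm of observation $i$. The points in the other arm are then i.i.d. with bounded density. Their sum of any function $g$ has second moment at most $C|g|_n^2$. By Lemma A.3,

$$E\{(w_i-w_i^R)^2\mid x_i,z_i\}\le CR^{-r}.$$

For fixed $R$, $|w_i^R|$ is at most $\|\ell_i^R\|_\infty$ times the number of points in $B(x_i,R\delta)$. It therefore has a uniformly bounded conditional moment of some order above two. This proves uniform integrability.

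By Steps 1 and 2 of Section A.3, given $(x_1,z_1)=(x,z)$, the variable $w_1^R$ converges in law to the sum of $L^{\varsigma R}$ over an independent Poisson process of intensity $\theta_z(x)$. Take moments and let $R\to\infty$. For almost every $x$, and boundedly,

$$E(w_1\mid x,z)\to\theta_z,\qquad E\{(1+w_1)^2\mid x,z\}\to(1+\theta_z)^2+\kappa_1\theta_z^2+\kappa_2\theta_z .$$

Multiply the second limit by $\sigma^2_{v,z}p_z$, integrate, and sum over $z$. The result is the stated limit of the mean.

For convergence of the average, replace $w_i$ by $w_i^R$ and truncate each summand at a large constant. The $L^1$ error is uniformly small. The truncated summands are bounded and exchangeable. Their pairwise covariance tends to zero by the two-point independence in Step 2 of Section A.3. Chebyshev's inequality completes the proof. □

#### A.4.1 Proof of Theorem 2

The first two terms of (1) have mean zero and are uncorrelated. By Lemma A.7, $n$ times the variance of their sum converges to $\Omega_v^*+\Gamma_v$. The bounds in that proof also show that it is uniformly bounded. Lemma A.6 then gives (i).

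If $s+t>r/2$, Lemma A.6 shows that the last term of (1) is $O(n^{-1/2-c})$ in $L^2$. Uniform integrability gives $\max_iw_i^2/n\xrightarrow{p}0$. With Assumption 1(ii),

$$n^{-2}\sum_i(1+w_i)^4E(e_i^4\mid x_i,z_i)\xrightarrow{p}0.$$

Apply Lyapunov's theorem to the second term of (1), conditionally on $\{x_i,z_i\}_{i\le n}$. Its limiting variance is nonrandom by Lemma A.7. The first term is a function of the conditioning variables and obeys the ordinary central limit theorem. Taking conditional characteristic functions gives

$$\sqrt n(\hat\tau_v-\tau_v)\xrightarrow{d}N(0,\Omega_v^*+\Gamma_v), \tag{5}$$

with convergence of second moments.

Finally, $\tau_u=0$, $\hat\alpha-\alpha=\hat\tau_u/\hat\tau_d$ and $\hat\tau_d\xrightarrow{p}\tau_d$. Slutsky's theorem gives (ii). □

#### A.4.2 Proof of Theorem 3

The vectors $\sqrt N(\hat\tau_y^{(k)}-\tau_y,\hat\tau_d^{(k)}-\tau_d)$, $k\le N$, are i.i.d. By (5) and the Cramér–Wold device, they converge in law to a centered normal vector, and their second moments converge. Their squared norms are therefore uniformly integrable.

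By the weak law for triangular arrays, their sample covariance matrix converges to the limiting covariance matrix. The quadratic form of the sample matrix at $(1,-\hat\alpha)$ is $\sum_k(\xi_k-\bar\xi)^2$, which thus converges to $\Omega_u^*+\Gamma_u$. □

### A.5 Proof of Theorem 4

Let $x^{(1)}$ be the first coordinate of $x$. Take $p_1=1/2$, $d=z$ and $y=z\{\mu(x)+e\}$, where $e$ is independent standard normal noise and

$$\mu(x)=\sum_{j\ge0}2^{-js}\cos(2\pi2^jx^{(1)}),\qquad p_0(x)=\frac12+c\sum_{j\ge0}2^{-jt}\cos(2\pi2^jx^{(1)}).$$

For small $c$, Assumptions 1 and 2 hold. The fit in arm 0 is zero, and the noise does not affect the expected fit in arm 1.

Condition on the instrument values. The arm-1 points are uniform, so the expected ridge operator commutes with translations. It therefore maps $\mathsf e_k(x)=e^{2\pi \mathrm ik'x}$ to $(1-\beta_k)\mathsf e_k$ for some $\beta_k$.

Define the positive operator $W$ on the complexification of $H$ by

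$$\langle Wg,g\rangle=\frac1n\sum_{z_i=1}|g(x_i)|^2+\lambda\|g\|^2.$$

The ridge fit of $\mathsf e_k$ is $\mathsf e_k-\lambda W^{-1}\mathsf e_k$. By Cauchy–Schwarz,

$$\beta_k=E\frac{\lambda\langle W^{-1}\mathsf e_k,\mathsf e_k\rangle}{\|\mathsf e_k\|^2}\ge E\frac{\lambda\|\mathsf e_k\|^2}{\langle W\mathsf e_k,\mathsf e_k\rangle}\ge\frac{\lambda A_k}{1+\lambda A_k}.$$

The normal equation in the constant direction gives

$$\frac1n\sum_{z_i=1}\{\hat\mu_{y,1}(x_i)-y_i\}=-\lambda A_0\int\hat\mu_{y,1}.$$

This has mean zero, because $\int\mu=0$. Only the arm-0 evaluation points therefore contribute to the bias.

With $n_0$ such points, the conditional bias is

$$-c\,\frac{n_0}n\sum_{j\ge0}\beta_{(2^j,0,\dots,0)}\,2^{-j(s+t)}.$$

All terms have the same sign. Keep one with $2^j\asymp\lambda^{-1/(2\nu)}$, for which $\beta$ is bounded below, and use $En_0=n/2$. This proves the inequality.

For the last statement, choose $s+t>r/2$ with $(s+t)\{1/r-\epsilon/(2\nu)\}<1/2$. □

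### A.6 Proof of Theorem 5

Let $N=\lfloor n/\log n\rfloor$. By Theorem 2(i), $\bar\tau_v$ differs from the average over *all* subsets of size $N$ by $O(1/(NM))=o(1/n)$ in mean square. So it suffices to study the complete average.

On one subset, (1) can be written as

$$\hat\tau_v-\tau_v=\frac1N\sum_i\Big\{\Delta_v(x_i)-\tau_v+\frac{(2z_i-1)e_i}{\pi_{z_i}(x_i)}\Big\}+\mathcal R+\frac{B_{N,1}-B_{N,0}}N,$$

where

$$\mathcal R=\frac1N\sum_i(2z_i-1)\{w_i-\theta_{z_i}(x_i)\}e_i .$$

The complete average of the first term is the full-sample mean of i.i.d. centered variables with variance $\Omega_v^*$. By Lemma A.6, the last term has $L^2$ norm $O(N^{-1/2-c})=o(n^{-1/2})$, and averaging cannot increase that norm.

The kernel $\mathcal R$ is symmetric and centered, with variance $O(1/N)$. Its conditional expectation given observation 1 is

$$N^{-1}(2z_1-1)\{E(w_1\mid x_1,z_1)-\theta_{z_1}(x_1)\}e_1.$$

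By Lemma A.7, the first-order Hoeffding component of $\mathcal R$ therefore has variance $o(1/N)$.

Complete averaging multiplies the variance of the component of order $j$ by $\binom Nj/\binom nj\le(N/n)^j$. The complete average of $\mathcal R$ thus has variance at most

$$\frac Nn\,o(1/N)+\frac{N^2}{n^2}\,O(1/N)=o(1/n).$$

Hence $\sqrt n(\bar\tau_v-\tau_v)\xrightarrow{d}N(0,\Omega_v^*)$. Apply this with $v=u$ and $v=d$, and use Slutsky's theorem. □
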